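# Limits of Collaboration in One-Hidden-Layer Bayesian Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods pFedBayes, sFedBayes and cFedBayes let $N$ clients share information through learned factorized priors. Their published rate for $\beta$-Hölder regression is $n^{-\gamma}$, with $\gamma=2\beta/(2\beta+d)$, which one client attains from its own $n$ samples. We determine how far this can be improved for ReLU networks with one hidden layer. The key lemma is that $R$ nats of KL divergence buy only $O(R)$ personalized neurons, at any width. It yields an instance with two client types on which a single factorized prior has error at least $c(n\log^2n)^{-\gamma}$ for every $N\ge2$. For client functions in an unknown affine space of dimension $r$, we find the worst-case error for every width and every number $K\le N$ of priors, up to logarithms and an additive $1/n$. This second result assumes $\beta<(d+3)/2$, a fixed KL weight above one and polynomially bounded parameters, and its worst case includes the input distributions. At its best tuning, cFedBayes effectively pools $N^{d/(d+r\beta)}$ clients, although another estimator pools all $N$.

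## 1 Introduction

Federated learning should let clients with little data do better together than alone. Zhang et al. [1], [2] pursue this goal with Bayesian neural networks. Each client fits a mean-field posterior and pays a KL penalty to a prior learned by the server. The prior is Gaussian in pFedBayes and Bernoulli–Gaussian in sFedBayes. In cFedBayes, each client selects one of $K$ Gaussian priors.

For Hölder functions, the guarantees in [1] are of order $n^{-\gamma}$ up to logarithms. This is the single-client rate [3], and it does not improve with $N$. The matching lower bound in [1] allows the clients to be unrelated, in which case no method can gain. It leaves open what these methods gain when the clients are closely related.

We answer this question for regression with one hidden layer, the depth used in the MNIST and Fashion-MNIST experiments of [1]. The results concern all near-minimizers of the training objective and use the Hellinger error of [1]. We make no claim about deeper networks.

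### 1.1 Main Contributions

First, we prove a sparsification lemma. If two factorized posteriors are within $R$ nats of one factorized prior, their difference can be replaced by a network with $O(R)$ neurons. The error grows only by an absolute constant factor.

Second, we construct an instance in which every client function is $g$ or $-g$. Any factorized family that can represent the zero function has error at least $c(n\log^2n)^{-\gamma}$ with one prior. This holds simultaneously for all widths and all KL weights $\zeta\ge1$. So at this depth the exponent for pFedBayes and sFedBayes cannot be improved, even with two client types and arbitrarily many clients.

Third, we consider client functions in an unknown $r$-dimensional affine space. Let $\beta<(d+3)/2$ and $\zeta>1$, and let the parameters be polynomially bounded. With width $M$ and $K\le N$ priors, the worst-case error is
$$\min\Big\{1,\ M^{-2\beta/d}+\frac{KM}{Nn}+K^{-2(1-\gamma)/r}n^{-\gamma}\Big\},$$
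up to logarithms and an additive $1/n$. At the best width, this becomes $(nN_{\rm eff})^{-\gamma}$ with the following values.

| Method | $N_{\rm eff}$ |
|---|---|
| pFedBayes, sFedBayes | $1$ |
| cFedBayes with $K$ priors | $\min\{N/K,\ K^{d/(r\beta)}\}$ |
| cFedBayes with the best $K$ | $N^{d/(d+r\beta)}$ |
| Least squares over a net (upper bound) | $N$ |

### 1.2 Related Works

*Learned priors* have mainly been analyzed through upper bounds. Besides [1], [2], these include the hierarchical method of Kim and Hospedales [4] and PAC-Bayes meta-learning [5], [6]. Riou et al. [6] obtain fast rates for learned Gaussian priors and their mixtures. Our upper bounds use the same change of measure, together with the tempered-likelihood argument of [7], [8]. The main new results here are the lower bounds.

*Mean-field networks* have known limitations. Foong et al. [9] restrict the shape of the predictive variance with one hidden layer. Coker et al. [10] show that, under a fixed standard Gaussian prior and odd activations, wide mean-field posteriors revert to the prior. Neither result gives a statistical lower bound when the prior is learned. Deeper mean-field networks are more expressive [9], [11].

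*Sparsification by sampling* goes back to Maurey [12], where a norm controls the number of terms. Closest to our lemma is the work of Vaintrob and Hänni [13]. For a fixed i.i.d. Gaussian prior, bounded activations and any fixed depth, they compress infinite-width posteriors to a width polynomial in the entropy per neuron. Our bound is linear in the total divergence and holds for every factorized prior. Our hard functions follow the counting idea of Maiorov and Ratsaby [14].

*Structured multi-task learning* shows that suitable estimators can pool clustered or low-rank parametric tasks [15], [16]. Proposition 1 is a routine nonparametric analogue that serves as our benchmark.

## 2 Problem Formulation

There are $N\ge2$ clients. Client $i$ has $n\ge3$ samples
$$y=f^i(x)+\varepsilon,\qquad x\sim P_X^i\text{ on }[0,1]^d,\qquad\varepsilon\sim\mathcal N(0,1),$$
and all inputs and noises are independent. We write $\|\cdot\|_\beta$ for the Hölder norm on $\mathbb R^d$ and put $\gamma=2\beta/(2\beta+d)$.

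The network has width $M\ge2$:
$$f_\theta(x)=\sum_{j=0}^M\phi_j(\theta_j;x),\qquad \phi_0=\theta_0,\qquad \phi_j=\theta_{j,1}(\theta_{j,2}^\top x+\theta_{j,3})_+\quad(j\ge1).$$
Let $\mathcal F_k$ be the set of sums of at most $k$ ReLU neurons with arbitrary parameters. A constant is one neuron, so $f_\theta\in\mathcal F_{M+1}$.

Fix a family $\mathcal Q$ of distributions of $\theta$. A *feasible point* consists of priors $w^1,\dots,w^K\in\mathcal Q$, posteriors $q^1,\dots,q^N\in\mathcal Q$ and labels $k^1,\dots,k^N\in[K]$. The objective of [1] is
$$J=\bar l+\zeta R,\qquad \bar l=\frac1N\sum_i\mathbb E_{q^i}l_n^i(\theta),\qquad R=\frac1N\sum_iR_i,\qquad R_i=\mathrm{KL}(q^i\|w^{k^i}).$$
Here $l_n^i(\theta)$ is the log-likelihood ratio. It equals the sum of $u^2/2-\varepsilon u$ over the samples of client $i$, where $u=f_\theta(x)-f^i(x)$.

A *solution* is any feasible point, chosen measurably from the data, with $J\le\inf J+1$. The case $K=1$ covers pFedBayes and sFedBayes. The generalization error is the average squared Hellinger distance
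$$\mathcal E=\frac1N\sum_i\mathbb E_{q^i}\mathbb E_{P_X^i}\Big[1-e^{-(f_\theta-f^i)^2/8}\Big].$$

It is convenient to use $\rho(u)=\min\{u^2,1\}$, which satisfies $\rho(u+v)\le2\rho(u)+2\rho(v)$. Put
$$\delta_i=\mathbb E_{q^i}\mathbb E_{P^i_X}\rho(f_\theta-f^i),\qquad\delta=\frac1N\sum_i\delta_i.$$
Then $\delta/9\le\mathcal E\le\delta$. When the clients share an input law $P_X$, define
$$e_k(h)=\inf_{G\in\mathcal F_k}\mathbb E_{P_X}\rho(G-h).$$

The constants $c,C>0$ may change between occurrences. They depend only on $\beta,d,r$ and, from Section 4 on, the two fixed constants in Assumption 2. Proofs of the lemmas are in Appendix A.

## 3 Personalized Federated Learning with a Factorized Prior

### 3.1 From Divergence to Neurons

**Assumption 1.** Under every distribution in $\mathcal Q$, the blocks $\theta_0,\dots,\theta_M$ are independent.

We call such distributions *factorized*. Their blocks may have arbitrary laws.

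**Lemma 1.** *Let $q,q',w$ be factorized, with $\kappa=\mathrm{KL}(q\|w)+\mathrm{KL}(q'\|w)<\infty$. Let $\theta\sim q$ and $\theta'\sim q'$ be independent. There is a random network $G$, with at most $32\kappa$ neurons in expectation, such that for every $x$ and every $h\in\mathbb R$,*
$$\mathbb E\rho\big(G(x)-h\big)\le C_0\,\mathbb E\rho\big(f_\theta(x)-f_{\theta'}(x)-h\big),\qquad C_0=6200.$$

The posteriors may differ slightly on all $M$ neurons, so a maximal coupling can leave order $\sqrt{M\kappa}$ neurons unequal. The proof instead samples neurons according to a squared likelihood contrast. The variance this adds is controlled by the variability already present in the posteriors.

**Lemma 2.** *Let Assumption 1 hold, let the clients share an input law, and let $k>0$. Suppose that a feasible point has $R\le k/512$. Suppose also that there are at least $N/4$ disjoint pairs $\{i,i'\}$ with $k^i=k^{i'}$ and $e_k(f^i-f^{i'})\ge e_*$. Then $\delta\ge e_*/(32C_0)$.*

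### 3.2 Theoretical Analysis

We first construct functions that small networks cannot approximate. We then show that a solution does not pay for a large network.

**Lemma 3.** *Fix $r\ge1$. There are constants $c_1,m_0$ with the following property. For $m\ge m_0$, put $a=c_1m^{-\beta/d}\le1/2$ and $k_m=c_1m/\log m$. There are disjoint $m$-point sets $\mathcal X_1,\dots,\mathcal X_r\subset[0,1]^d$ and functions $g_1,\dots,g_r$ such that, with $g_z=\sum_tz_tg_t$:*

1. *$|g_t|=a$ on $\mathcal X_t$, and $g_t=0$ on the other sets.*
2. *$\|g_z\|_\beta\le1$ whenever $\|z\|_\infty\le1$.*
3. *Under the uniform law on $\bigcup_t\mathcal X_t$, we have $e_{k_m}(g_z)\ge a^2\|z\|_\infty^2/(4r)$ whenever $\|z\|_\infty\le2$.*

*There is also a function $g$ with $\|g\|_\beta\le1$ and $e_{k_m}(2g)\ge ca^2$ under the uniform law on $[0,1]^d$.*

**Lemma 4.** *Fix $r$ and $A_0$. There are $D,n_0$, depending only on $\beta,d,r,A_0$, with the following property. For $n\ge n_0$ and $1\le L\le\sqrt n$, apply Lemma 3 with*
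$$m=\big\lceil D(n\log^2n/L^2)^{1-\gamma}\big\rceil,\qquad\text{and put } b=a/L.$$
*Let all inputs be uniform on $\bigcup_t\mathcal X_t$, and let $f^i=g_{z^i}$ with $\|z^i\|_\infty\le1$. There is an event of probability at least $0.9$, defined by the data alone, on which every solution satisfies*
$$\delta\ge\frac{b^2}{128rC_0},$$
*provided that $\zeta\ge1$, Assumption 1 holds, and:*

*(a) every labeling admits at least $N/4$ disjoint pairs with $k^i=k^{i'}$ and $\|z^i-z^{i'}\|_\infty\ge1/L$;*

*(b) some feasible point has $R=0$ and $\mathbb E_{q^i}(f_\theta(x)-f^i(x))^2\le A_0(b^2+1/n)$ for all $i$ and all support points $x$.*

For fixed $A_0$, the choice of $m$ gives
$$b^2\ge cL^{-2(1-\gamma)}(n\log^2n)^{-\gamma}.\tag{1}$$

**Theorem 1.** *For every $\beta>0$, $d\ge1$ and sufficiently large $n$, there are a finitely supported input law and a function $g$ with $\|g\|_\beta\le1$ for which the following holds. Let $N\ge2$ be arbitrary. Give $\lfloor N/2\rfloor$ clients the function $g$ and the others $-g$. With probability at least $0.9$, every solution with $K=1$ has*
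$$\mathcal E\ge c\,(n\log^2n)^{-\gamma}.$$
*This holds simultaneously for all widths $M$, all $\zeta\ge1$, and all factorized families containing some $w_0$ with $\sup_x\mathbb E_{w_0}f_\theta(x)^2\le1/n$.*

*Proof.* Apply Lemma 4 with $r=L=1$ and $z^i=\pm1$. There are $\lfloor N/2\rfloor\ge N/4$ pairs of opposite sign. The point $q^i=w^1=w_0$ satisfies (b) with $A_0=2$. Now use (1). ∎

**Remark 1.** Because the bound is simultaneous, it survives any data-dependent tuning of the width, the KL weight or the sparsity level. It also survives replacing the Gaussian by any richer law for each neuron.

## 4 Gaussian and Bernoulli–Gaussian Distributions

We now specialize to the families of [1]. Put
$$\Lambda=\log(nNM),\qquad\Gamma=\Lambda(1+KM/N).$$

**Assumption 2.** The weight $\zeta>1$ is fixed, and $K\le N$. The family $\mathcal Q$ consists of all distributions with independent coordinates of the form
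$$\lambda\,\mathcal N(\mu,\sigma^2)+(1-\lambda)\,\mathrm{Dirac}_0,\qquad|\mu|\le B,\qquad B^{-1}\le\sigma\le B.$$
Either $\lambda=1$ throughout, or each $\lambda$ ranges over $[0,1]$. Here $B=(nNM)^{C_B}$, where $C_B$ is any fixed constant that is sufficiently large in terms of $\beta$ and $d$.

In [1] the parameter bound is a constant. We let it grow polynomially so that the optimal shallow approximations of [17] are available.

The priors depend on the data, so we need a change-of-measure inequality that is uniform over them.

**Lemma 5.** *Let Assumption 2 hold. Let $h^i(\theta)$ depend only on $\theta$ and the data of client $i$. Suppose that it is bounded above in $\theta$, and that $\mathbb Ee^{h^i(\theta)}\le1$ for each $\theta$. There is a random variable $Y\ge0$ with $\mathbb EY\le C\Gamma$ such that every feasible point satisfies*
$$\frac1N\sum_i\mathbb E_{q^i}h^i\le R+Y.$$

Define the population value of the objective by
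$$V=\inf\ \frac1N\sum_i\Big[\frac n2\,\mathbb E_{q^i}\mathbb E_{P^i_X}(f_\theta-f^i)^2+\zeta R_i\Big],$$
where the infimum is over deterministic feasible points.

**Lemma 6.** *Under Assumption 2, every solution satisfies $\mathbb E[n\delta+R]\le C(V+\Gamma)$.*

**Lemma 7.** *Let Assumption 2 hold and $\beta<(d+3)/2$. Suppose that each $f^i$ is within $\|\cdot\|_\beta$-distance $\Delta\le8$ of one of $K$ functions in the Hölder unit ball. Then*
$$V\le C\big(nM^{-2\beta/d}+\Lambda(n\Delta^2)^{1-\gamma}+\Lambda\big).$$

These lemmas show that the obstruction in Theorem 1 is present for every input law and every pair of client functions.

**Theorem 2.** *Let Assumption 2 hold with $K=1$, and let the clients share any input law. Give $\lfloor N/2\rfloor$ clients a bounded function $f_+$ and the others a bounded function $f_-$. For $k=C(V+\Gamma)$, every solution satisfies, with probability at least $0.9$,*
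$$c\,e_k(f_+-f_-)\le\mathcal E\le k/n.$$
*In particular, let the inputs be uniform on $[0,1]^d$, let $\beta<(d+3)/2$, and let $n^{1-\gamma}\le M\le Nn^{1-\gamma}$. Then there is $g$ with $\|g\|_\beta\le1$ for which $f_\pm=\pm g$ gives $\mathcal E\ge c\Lambda^{-4\beta/d}n^{-\gamma}$ with probability at least $0.9$.*

*Proof.* By Lemma 6 and Markov's inequality, $n\delta+R\le k/512$ with probability at least $0.9$. This gives the upper bound, and Lemma 2 gives the lower bound.

In the special case, Lemma 7 with center $0$ and $\Delta=1$ gives $k\le C\Lambda n^{1-\gamma}$ for every $g$ in the unit ball. Take $g$ from the last statement of Lemma 3, with $m=\lceil C'\Lambda^2n^{1-\gamma}\rceil$ and $C'$ large enough that $k_m\ge k$. ∎

## 5 Clustered Federated Learning

### 5.1 Upper Bound

Combining Lemmas 6 and 7 gives a guarantee that improves with $N$.

**Theorem 3.** *Under the hypotheses of Lemma 7, every solution satisfies*
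$$\mathbb E\mathcal E\le C\Lambda\Big(M^{-2\beta/d}+\frac{KM}{Nn}+\Delta^{2(1-\gamma)}n^{-\gamma}+\frac1n\Big).$$

**Remark 2.** On the instance of Theorem 1, take $K=2$, $\Delta=0$ and $M=\lceil(Nn)^{1-\gamma}\rceil$. For $\beta<(d+3)/2$ and $N=\lceil n^{d/(2\beta)}\rceil$, cFedBayes has expected error $O(\log n/n)$. Both one-prior methods have error at least $c(n\log^2n)^{-\gamma}$ at every width. A second prior therefore gives a polynomial improvement.

### 5.2 The Exact Gain from Clustering

Let $\mathcal C_r$ be the class of instances with arbitrary input laws $P_X^i$ in which $\|f^i\|_\beta\le1$ and $f^1,\dots,f^N$ lie in some affine space of dimension at most $r$. Define
$$\Phi=M^{-2\beta/d}+\frac{KM}{Nn}+K^{-2(1-\gamma)/r}n^{-\gamma}.$$

**Theorem 4.** *Let Assumption 2 hold, let $\beta<(d+3)/2$, and fix $r\ge1$. For every rule that selects a solution,*
$$c\Lambda^{-C}\min\{1,\Phi\}-\frac1n\ \le\ \sup_{\mathcal C_r}\mathbb E\mathcal E\ \le\ C\Lambda\Big(\Phi+\frac1n\Big).$$

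The proof is in Appendix B. The three terms of $\Phi$ come from approximation, from fitting $K$ separate priors to noise, and from the heterogeneity left inside each cluster.

**Corollary 1.** *Under the hypotheses of Theorem 4, put $N_K=\min\{N/K,K^{d/(r\beta)}\}$. Up to constants and powers of $\log(Nn)$,*
$$\inf_M\sup_{\mathcal C_r}\mathbb E\mathcal E+\frac1n\ \asymp\ (nN_K)^{-\gamma}+\frac1n,$$
$$\inf_{K,M}\sup_{\mathcal C_r}\mathbb E\mathcal E+\frac1n\ \asymp\ \big(nN^{d/(d+r\beta)}\big)^{-\gamma}+\frac1n.$$
*The second rate is attained at $K=\lceil N^{r\beta/(d+r\beta)}\rceil$.*

*Proof.* The first two terms of $\Phi$ have minimum of order $(K/(Nn))^\gamma$, attained at $M\asymp(Nn/K)^{1-\gamma}$. The third term equals $(nK^{d/(r\beta)})^{-\gamma}$.

For $M\le Nn$ we have $\Lambda\le2\log(Nn)$. For $M>Nn$, Appendix B.3 bounds $\sup\mathbb E\mathcal E+1/n$ below by a constant. This proves the first statement, and maximizing $N_K$ proves the second. ∎

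The loss comes from the method, since the class itself allows complete pooling.

**Proposition 1.** *There is an estimator, depending on $\beta$ and $r$, with*
$$\sup_{\mathcal C_r}\mathbb E\mathcal E\le C\Big((Nn)^{-\gamma}+\frac{\log(Nn)}n\Big).$$

The proof is in Appendix C.

**Remark 3.** By Theorem 4, reaching error $1/n$ on $\mathcal C_r$ requires $K\ge n^{r/2}$, both up to powers of $\Lambda$. The theorem includes Bernoulli–Gaussian priors. Hence combining sparsity with clustering, as proposed in [1], does not change these exponents.

**Remark 4.** In Theorem 4, $K$ and $M$ are fixed before the worst case is taken. The hard instances use a common input law, except that the one for $KM/(Nn)$ may use client-specific laws when $M>n$.

## 6 Conclusions

With one hidden layer, a factorized prior lets clients share a common function but charges them for their differences neuron by neuron. One prior therefore cannot improve the single-client exponent, even for two client types. Under the hypotheses of Theorem 4, clustering recovers the fraction $d/(d+r\beta)$ of the possible exponent in $N$.

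With a second hidden layer, one weight can multiply a whole shared subnetwork, so the additive structure behind Lemma 1 is lost. For one hidden layer, we leave open the exact logarithmic factors and the extension of Theorem 4 to $\zeta=1$ and to $\beta\ge(d+3)/2$.

## Appendix A: Proof of Lemmas

Throughout, $\tau(u)=u\mathbf 1\{|u|\le1\}$.

### A.1 Proof of Lemma 1

*Step 1: construction.* Let $q_j,q_j'$ be the densities of the block laws with respect to $w_j$. Put
$$p_j(s,t)=q_j(s)q_j'(t),\qquad p_j^*(s,t)=p_j(t,s),\qquad\psi_j=\frac{p_j-p_j^*}{p_j+p_j^*},$$
with $0/0=0$. In expectations, these functions are evaluated at $(\theta_j,\theta_j')$. If $F$ is bounded and antisymmetric, then $\psi_jF$ is symmetric, and so
$$\mathbb E[\psi_jF]=\int\psi_jF\,\frac{p_j+p_j^*}2=\int F\,\frac{p_j-p_j^*}2=\mathbb EF.\tag{A.1}$$

Let $A_j=\int\sqrt{q_jq_j'}\,dw_j$. Then
$$\pi_j:=\mathbb E\psi_j^2=\int\frac{(p_j-p_j^*)^2}{2(p_j+p_j^*)}\le\int\big(\sqrt{p_j}-\sqrt{p_j^*}\big)^2=2(1-A_j^2)\le2\int\big(\sqrt{q_j}-\sqrt{q_j'}\big)^2dw_j.$$
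We have $\int(\sqrt{q_j}-1)^2dw_j\le\mathrm{KL}(q_j\|w_j)$, and likewise for $q_j'$. Since KL is additive over blocks, $\sum_j\pi_j\le4\kappa$.

Call $j$ *light* if $\pi_j\le1/4$. For other $j$, set $\omega_j=1$. For light $j$, independently given $(\theta,\theta')$, set $\omega_j=1/\psi_j$ with probability $\psi_j^2$ and $\omega_j=0$ otherwise. Define
$$G=\sum_j\omega_jD_j,\qquad D_j=\phi_j(\theta_j;\cdot)-\phi_j(\theta_j';\cdot).$$
Each $D_j$ has at most two neurons, and $\Pr(\omega_j\ne0)\le4\pi_j$. Thus $G$ has at most $32\kappa$ neurons in expectation.

*Step 2: light blocks are small.* Fix $x$ and $h$, write $D_j$ for $D_j(x)$, and put $\eta=\mathbb E\rho(\sum_jD_j-h)$. Let $(\tilde D_j)$ be an independent copy of $(D_j)$, and set $U_j=D_j-\tilde D_j$. Then $\mathbb E\rho(\sum_jU_j)\le4\eta$.

Given all $|U_j|$, the sum $\sum_jU_j$ is a Rademacher sum. Its second moment is $S=\sum_jU_j^2$, and its fourth moment is at most $3S^2$. By the Paley–Zygmund inequality, its square is at least $S/2$ with probability at least $1/12$. Hence $\mathbb E\min\{1,S\}\le96\eta$.

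Put $s=\sum_j\mathbb E\rho(U_j)$. By independence,
$$\mathbb E\min\{1,S\}\ge1-\mathbb E\prod_j(1-\rho(U_j))\ge1-e^{-s}\ge\tfrac12\min\{1,s\}.$$
Therefore $\min\{1,s\}\le192\eta$.

For light $j$, the density $\min\{p_j,p_j^*\}$ has mass $1-\mathbb E|\psi_j|\ge1/2$. Its image under $D_j$ is a symmetric measure $\nu_j$ dominated by the law of $D_j$. Since $\max\{|u-z|,|u+z|\}\ge|u|$,
$$\mathbb E\rho(U_j)\ge\int\frac{\mathbb E\rho(D_j-z)+\mathbb E\rho(D_j+z)}2\,d\nu_j(z)\ge\frac14\mathbb E\rho(D_j).$$
So $v:=\sum_{j\text{ light}}\mathbb E\rho(D_j)\le4s$.

*Step 3: sampling error.* Unless $|D_j|>1$ for some light $j$,
$$G(x)-\sum_jD_j=\sum_{j\text{ light}}(\omega_j-1)\tau(D_j).$$
The terms on the right are independent. They are centered by (A.1), because $\mathbb E[\omega_j\mid\theta,\theta']=\psi_j$ and $\tau(D_j)$ is antisymmetric. Also $\mathbb E[\omega_j^2\mid\theta,\theta']\le1$, so their variances are at most $4\mathbb E\tau(D_j)^2$. It follows that
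$$\mathbb E\rho\Big(G(x)-\sum_jD_j\Big)\le\sum_{j\text{ light}}\Big[\Pr(|D_j|>1)+4\mathbb E\tau(D_j)^2\Big]\le4v.$$
The left side is also at most $1$, so it is at most $\min\{1,16s\}\le3072\eta$. Finally, $\mathbb E\rho(G(x)-h)\le2\eta+6144\eta\le C_0\eta$. ∎

### A.2 Proof of Lemma 2

Since $\sum_iR_i\le Nk/512$, at most $N/8$ pairs have $R_i+R_{i'}>k/64$. Apply Lemma 1 to any other pair. By Markov's inequality, $G\in\mathcal F_k$ with probability at least $1/2$. Taking $h=f^i(x)-f^{i'}(x)$ and integrating over $x$ gives
$$e_*/2\le2C_0(\delta_i+\delta_{i'}).$$
Summing over at least $N/8$ such pairs proves the claim. ∎

### A.3 Proof of Lemma 3

Divide the cube into cells of side $h=1/\lceil(rm)^{1/d}\rceil$, and choose the sets $\mathcal X_t$ among the cell centers. Fix a smooth function $\varphi$ that equals $1$ on the ball of radius $1/8$ and vanishes outside the ball of radius $1/4$. For signs $s_x$ to be chosen, put
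$$g_t=a\sum_{x\in\mathcal X_t}s_x\,\varphi\big((\cdot-x)/h\big).$$
Property 1 is immediate. The supports of the bumps are $h/2$ apart, so $\|g_z\|_\beta\le Cah^{-\beta}\|z\|_\infty$. This gives property 2 for small $c_1$.

Fix $m$ points and let $k=\lfloor k_m\rfloor$. By Sauer's lemma, a neuron has at most $(em)^{d+1}$ activation patterns on these points. Once the patterns of $k$ neurons are fixed, the restrictions of the networks lie in a linear space of dimension at most $k(d+1)$. That space yields at most $(em)^{k(d+1)}$ sets $\{G>0\}$. For small $c_1$, the class $\mathcal F_k$ therefore yields at most
$$(em)^{2k(d+1)}\le e^{m/16}$$
such sets.

By Hoeffding's inequality, random signs disagree with a given set at fewer than $m/4$ points with probability at most $e^{-m/8}$. So with probability at least $1-e^{-m/16}$ the signs are *good*: every $G\in\mathcal F_k$ has $s_xG(x)\le0$ at $m/4$ or more points.

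Choose good signs on each $\mathcal X_t$, and take $t$ with $|z_t|=\|z\|_\infty$. Since $\mathcal F_k=-\mathcal F_k$, every $G\in\mathcal F_k$ has $|G-g_z|\ge a|z_t|$ on at least $m/4$ points of $\mathcal X_t$. As $a|z_t|\le1$, property 3 follows.

For the last statement, apply the same probability bound to each shifted set $\mathcal X_1+y$ with $|y|\le h/8$. By Fubini's theorem, some sign vector is good for at least half of these shifts. Let $g$ be the corresponding $g_1$. Integrating over the good shifts gives $\int\rho(G-2g)\ge ch^dma^2\ge ca^2$ for all $G\in\mathcal F_k$. ∎

### A.4 Proof of Lemma 4

We start with a bound that holds whenever each $P_X^i$ is uniform on $m'\le n$ points. The supports may differ between clients.

Let $\nu_{ix}$ count the samples of client $i$ at $x$, and write their total noise as $\sqrt{\nu_{ix}}Z_{ix}$. Set $Z_{ix}=0$ if $\nu_{ix}=0$. Given the counts, the remaining $Z_{ix}$ are independent standard normals. With $u_{ix}=f_\theta(x)-f^i(x)$,
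$$-l_n^i(\theta)=\sum_x\Big(\sqrt{\nu_{ix}}Z_{ix}u_{ix}-\tfrac12\nu_{ix}u_{ix}^2\Big).\tag{A.2}$$

Put $W_{ix}=\max\{\sqrt{\nu_{ix}}|Z_{ix}|,\,Z_{ix}^2/2\}$. Considering $|u_{ix}|\le1$ and $|u_{ix}|>1$ separately shows that each summand is at most $W_{ix}\sqrt{\rho(u_{ix})}$. Let $\Omega=N^{-1}\sum_{i,x}W_{ix}^2$. Then $\mathbb E\Omega\le n+3m'/4\le2n$, and Cauchy–Schwarz gives
$$-\bar l\le\sqrt{m'\Omega\delta}.\tag{A.3}$$

Now take $m'=rm$, which is at most $n$ when $n_0$ is large. The event $\Omega\le20n$ has probability at least $0.9$. Put $A^2=A_0(b^2+1/n)$. The point in (b) has objective at most $nA^2/2+A\sqrt{m'\Omega}$. On the event, (A.3) therefore shows that every solution satisfies
$$R\le\zeta R\le1+\frac{nA^2}2+\sqrt{20rmn}\,(A+\sqrt\delta).$$

If $\delta>b^2$, we are done. Otherwise, note that $1+2\beta/d=1/(1-\gamma)$, so the choice of $m$ gives
$$nb^2\le\frac m{D\log^2n}\le\frac m{D\log^2m}.$$
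Here we take $c_1\le1\le D$. Hence
$$R\le C'\Big(\sqrt m+\frac m{\sqrt D\log m}\Big),$$
where $C'$ depends only on $r$ and $A_0$. Since $m\ge D$, a large $D$ ensures $m\ge m_0$ and $R\le k_m/512$. By (a) and Lemma 3, Lemma 2 applies with $e_*=b^2/(4r)$. ∎

### A.5 Proof of Lemma 5

Let $T=M(d+2)+1$ be the number of parameters, and put $\eta=1/(5T)$. We round each coordinate law of a prior $w\in\mathcal Q$.

Choose $\sigma_0\in[(1+\eta)\sigma,(1+\eta)^2\sigma]$ from a geometric grid, and choose $\mu_0$ within $\eta/B$ of $\mu$ from a uniform grid. The log-ratio of the two Gaussian densities is at most
$$\log\frac{\sigma_0}\sigma+\frac{(\mu-\mu_0)^2}{2(\sigma_0^2-\sigma^2)}\le3\eta.$$
Choose a grid point $\lambda'\in[0,1]$ within $\eta$ of $\lambda$, and put $\lambda_0=(\lambda'+\eta)/(1+2\eta)$. Both $\lambda/\lambda_0$ and $(1-\lambda)/(1-\lambda_0)$ are at most $1+2\eta$.

We obtain a fixed set $\mathcal W$ of distributions with $\log|\mathcal W|\le CM\Lambda$ such that every $w\in\mathcal Q$ satisfies $w\le e\tilde w$ for some $\tilde w\in\mathcal W$. In particular, $\mathrm{KL}(q\|\tilde w)\le\mathrm{KL}(q\|w)+1$. The Donsker–Varadhan inequality now gives the claim with
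$$Y=1+\frac1N\log\Big(1+\sum_{\tilde w\in\mathcal W^K}\ \sum_{k\in[K]^N}\ \prod_i\int e^{h^i}d\tilde w^{k^i}\Big).$$
The clients are independent, so each product has expectation at most $1$. Jensen's inequality yields
$$\mathbb EY\le2+\frac KN\log|\mathcal W|+\log K\le C\Gamma.\qquad∎$$

### A.6 Proof of Lemma 6

For $0<\alpha<1$, put $c_\alpha=1-e^{-\alpha(1-\alpha)/2}$. Integrating out the noise gives
$$\mathbb Ee^{-\alpha l_n^i(\theta)}=\Big(\mathbb E_{P^i_X}e^{-\alpha(1-\alpha)(f_\theta-f^i)^2/2}\Big)^n\le e^{-c_\alpha n\mathbb E_{P^i_X}\rho(f_\theta-f^i)}.\tag{A.4}$$
Take $\alpha=2/(1+\zeta)$, so that $\alpha\zeta>1$. Apply Lemma 5 with $h^i=-\alpha l_n^i+c_\alpha n\mathbb E_{P_X^i}\rho(f_\theta-f^i)$. Substituting $\bar l=J-\zeta R$ gives
$$c_\alpha n\delta+(\alpha\zeta-1)R\le\alpha J+Y.$$
Comparison with deterministic feasible points shows that $\mathbb EJ\le V+1$. Taking expectations finishes the proof. ∎

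### A.7 Proof of Lemma 7

We use Corollary 2.4(3) of Yang and Zhou [17], rescaled from the unit ball to the cube:

> If $\beta<(d+3)/2$, $\|h\|_\beta\le1$ and $k\ge1$ is an integer, then some $G\in\mathcal F_k$ with parameters bounded by $Ck^{(d+3-2\beta)/(2d)}\le Ck^2$ satisfies $\sup_{[0,1]^d}|G-h|\le Ck^{-\beta/d}$.

We also need a smoothing bound. Let $\|\theta^*\|_\infty\le CM^2$. For large $C_B$, the law $\mathcal N(\theta^*,B^{-2}I)$ belongs to $\mathcal Q$. Under it, each neuron deviates from its value at $\theta^*$ by at most $CM^2/B$ in $L^2$. Thus
$$\sup_x\mathbb E\big(f_\theta(x)-f_{\theta^*}(x)\big)^2\le CM^6/B^2\le n^{-2}.\tag{A.5}$$

Label each client by its center. Use $\lceil M/2\rceil$ shared neurons to approximate that center. Use a further
$$k=\min\big\{\lfloor M/2\rfloor,\ 1+\lfloor(n\Delta^2)^{1-\gamma}\rfloor\big\}$$
personal neurons to approximate the difference between $f^i$ and the center. Set all other parameters to zero. The resulting network $\theta^i$ has uniform error at most $C(M^{-\beta/d}+\Delta k^{-\beta/d})$.

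Take $q^i=\mathcal N(\theta^i,B^{-2}I)$. Let the prior be $\mathcal N(0,B^2)$ on each personal coordinate. On the other coordinates, let it equal the common law of the posteriors in its cluster. Each personal coordinate costs at most $2\log B+1$, so $R_i\le Ck\Lambda$. Therefore
$$V\le C\big(nM^{-2\beta/d}+n\Delta^2k^{-2\beta/d}+k\Lambda\big).$$
If $k=\lfloor M/2\rfloor$, the middle term is at most $CnM^{-2\beta/d}$. Otherwise it is at most $(n\Delta^2)^{1-\gamma}$. ∎

## Appendix B: Proof of Theorem 4

### B.1 Upper Bound

Put $\Delta=8K^{-1/r}$. The client functions form a set of diameter at most $2$ in a normed affine space of dimension at most $r$. If $K^{1/r}<2$, one ball of radius $\Delta$ covers them. Otherwise, a volume comparison shows that a maximal $\Delta$-separated subset has at most $(1+4/\Delta)^r\le K$ elements. Apply Theorem 3 with these centers.

For the lower bound, write $\mathcal R=\sup_{\mathcal C_r}\mathbb E\mathcal E+1/n$. It suffices to show that each term of $\Phi$, truncated at $1$, is at most $C\Lambda^C\mathcal R$. We may assume that $n$ exceeds any fixed constant.

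### B.2 The Approximation Term

Apply Lemma 3 with $m=\lceil CM\log M\rceil$, so that $k_m\ge M+1$. Give every client the function $g_1$. Every network $f_\theta$ lies in $\mathcal F_{k_m}$, so
$$\delta\ge a^2/(4r)\ge c(M\Lambda)^{-2\beta/d}.$$

### B.3 The Estimation Term

Put
$$s=\lfloor N/K\rfloor,\quad m'=\min\{M,n\},\quad H=\min\{s,\lfloor M/m'\rfloor\},\quad p=Hm',\quad\chi=Kp/N.$$
Then $\frac12\min\{M,sn\}\le p\le M$, and so $\chi/n\ge\frac14\min\{1,KM/(Nn)\}$. We may assume that $\chi$ exceeds a large constant, since otherwise $\chi/n\le C\mathcal R$.

Let all $f^i$ be zero. Split the points $(j/p,0,\dots,0)$, $1\le j\le p$, into $H$ groups of size $m'$. Split the clients into $K$ blocks of size at least $s$. Make each client's input law uniform on one group, using every group within every block.

*The objective rewards fitting noise.* For a block and a point, let $\nu$ be the pooled sample count and $\sqrt\nu Z$ the pooled noise. Prescribe the value $\operatorname{sign}(Z)/(2\sqrt\nu)$ there, or $0$ if $\nu=0$. Piecewise linear interpolation realizes the $p$ values of a block with a bias and $p-1$ neurons, whose parameters are at most $2p$.

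A nonempty point contributes $1/8-|Z|/2$ to the summed log-likelihood ratio, and this has mean at most $-1/4$. Each point is nonempty with probability at least $1-e^{-n/m'}\ge1/2$. The expected average log-likelihood ratio is therefore at most $-\chi/8$.

Smooth each block's network as in (A.5), and use the result as both prior and posterior in that block. The KL cost is zero, and the expected objective increases by at most $2$. Every solution thus has
$$\mathbb EJ\le-\chi/8+3\le-\chi/16.\tag{B.1}$$

*Fitting noise causes error.* If $M\ge sn$, then $\chi\ge n/2$ and $m'=n$. By (A.3) and Cauchy–Schwarz,
$$n/32\le\mathbb E[-\bar l]\le\sqrt{2n^2\,\mathbb E\delta},$$
so $\mathbb E\delta\ge c$.

Now let $M<sn$. Then $p\ge M/2$, and hence $\Gamma\le3\Lambda\chi$. For $t\ge1$, apply Lemma 5 to
$$h^i=\sum_x\Big(t\sqrt{\nu_{ix}}Z_{ix}\tau(u_{ix})-\frac{t^2}2\nu_{ix}\tau(u_{ix})^2\Big),$$
which satisfies $\mathbb Ee^{h^i}=1$. By (A.2),
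$$-l_n^i\le\frac{h^i}t+\frac t2\sum_x(\nu_{ix}+Z_{ix}^2)\rho(u_{ix}).$$
Since $R/t\le\zeta R$, it follows that
$$-J\le\frac Yt+\frac t{2N}\sum_{i,x}(\nu_{ix}+Z_{ix}^2)\,\mathbb E_{q^i}\rho(u_{ix}).$$

Put $\bar\nu=n/m'\ge1$ and $\xi_{ix}=\nu_{ix}/\bar\nu+Z_{ix}^2$. The binomial and Gaussian moment generating functions give $\mathbb Ee^{\xi_{ix}/4}\le3$. Hence $\mathbb E(\xi_{ix}-8\Lambda)_+\le12e^{-2\Lambda}$. Moreover,
$$\nu_{ix}+Z_{ix}^2\le8\Lambda\bar\nu+\bar\nu(\xi_{ix}-8\Lambda)_+.$$
Using $\rho\le1$, $n\le e^\Lambda$ and (B.1), we obtain
$$\frac\chi{16}\le\frac{C\Lambda\chi}t+4t\Lambda n\,\mathbb E\delta+6te^{-\Lambda}.$$
Choose $t=C'\Lambda$ so that the first term is at most $\chi/64$. The last term is bounded by a constant, so it is also at most $\chi/64$. Thus $\mathbb E\delta\ge c\chi/(n\Lambda^2)$.

### B.4 The Heterogeneity Term

Put $L=\lceil(4K)^{1/r}\rceil\le8K^{1/r}$. Take $b$ from Lemma 4, for the constant $A_0=A_0(\beta,d)$ identified below. Three cases need no new instance.

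- If $L^2>n$, the third term of $\Phi$ is at most $C/n$.
- If $L^r>N$, then $K\ge cN$. The first two terms then sum to at least $c(M^{-2\beta/d}+M/n)\ge cn^{-\gamma}$, which dominates the third.
- If $M^{-2\beta/d}\ge b^2$, then (1) bounds the third term by $C\Lambda^2$ times the first.

In the remaining case, distribute the vectors $z^i$ as evenly as possible over $\{1/L,2/L,\dots,1\}^r$. Each value is used by at most $\lceil N/L^r\rceil\le N/(2K)$ clients.

To verify (a), pair clients of different values within each cluster until no such pair remains. The unpaired clients of a cluster share one value, so there are at most $N/(2K)$ of them. At least $N/4$ pairs are formed.

To verify (b), divide $[0,1]^r$ into $\lfloor K^{1/r}\rfloor^r\le K$ equal cubes, and label each client by its cube. Each $z^i$ is within $16/L$ of its cube's center $z$ in the maximum norm. So $|f^i-g_z|\le16b$ on the support. Approximate $g_z$ by $M$ neurons with error at most $CM^{-\beta/d}\le Cb$, and smooth as in (A.5). Using the result as both prior and posterior gives (b), with $A_0$ depending only on $\beta$ and $d$.

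Lemma 4 and (1) now yield
$$\mathbb E\mathcal E\ge cK^{-2(1-\gamma)/r}(n\log^2n)^{-\gamma}.\qquad∎$$

## Appendix C: Proof of Proposition 1

Among the differences $f^i-f^1$, choose a basis of their span with maximal absolute determinant. Its elements have Hölder norm at most $2$. By Cramer's rule, every difference has coefficients in $[-1,1]$.

A Hölder ball of fixed radius has a uniform $\epsilon$-net on $[0,1]^d$ of log-size at most $C\epsilon^{-d/\beta}$ [18]. Discretize $f^1$, the basis and the coefficients. This gives a fixed $C\epsilon$-net $\mathcal G$ of all admissible tuples $(f^1,\dots,f^N)$, with
$$\log|\mathcal G|\le C\epsilon^{-d/\beta}+Nr\log(3/\epsilon).$$

Let $\hat f$ be the least-squares estimator over $\mathcal G$. Comparison with a nearest net point gives $\mathbb E\sum_il_n^i(\hat f^i)\le CNn\epsilon^2$. Inequality (A.4) holds for any fixed functions. Taking $\alpha=1/2$, summing over $\mathcal G$ and applying Jensen's inequality gives
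$$c_{1/2}Nn\,\mathbb E\delta\le\tfrac12\,\mathbb E\sum_il_n^i(\hat f^i)+\log|\mathcal G|.$$
The choice $\epsilon^2=(Nn)^{-\gamma}$ proves the claim. ∎
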